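# How Long and How Even Must the Observation Intervals Be in Egocentric Modeling?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In egocentric modeling, agents alternate between estimating a simple model of each other and optimizing against it. Seah and Shamma showed that a scalar model parameter converges in the Roboflag drill if each observation interval gives an unbiased measurement of a steady state probability. We keep their softmax policies, but use the frequency actually observed over an interval of $L_n$ stages. For nondecreasing lengths, and stage costs with modulus of continuity $\omega$ in the parameter, we prove almost sure convergence when $\sum_n \omega(1/n)^2/(nL_n)<\infty$. Under mild growth conditions on $\omega$ and $L_n$, this test is exact: when the series diverges, we design costs for which the parameter sweeps across a prescribed range forever. Longer intervals are not always safer. For any two distinct lengths, we design costs for which the parameter converges under either length alone, but almost surely fails to converge when the two alternate.

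## I. INTRODUCTION

An agent that learns about its teammates collects data from a system that its own learning keeps disturbing. Each revision of its model changes its policy, and each change of policy starts a transient that contaminates the next batch of data.

Seah and Shamma [1] study such a loop in the Roboflag drill. Two defenders model each other by one number, the probability $\theta$ that Defender 1 is on the left. They play smoothed optimal policies for an interval and then revise $\theta$. The convergence theorem of [1] assumes that the transients leave no bias in the measurement. Under that assumption, continuity of the stage costs in $\theta$ is all the regularity that the proof needs.

We ask how far the theorem extends without this assumption. The answer depends on the interval lengths $L_n$ in two ways.

1) *Length.* Among regularly growing schedules, continuity of the costs suffices exactly when $\sum 1/(nL_n)<\infty$. Thus $\log n$ stages are too few, and $\log^{1.01}n$ are enough. We also find the exact tradeoff between length and regularity of the costs.

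2) *Evenness.* Adding one stage to every second interval can turn almost sure convergence into almost sure nonconvergence.

Our examples use the dynamics, observation, and update of [1]. Only the stage costs are designed. The particular costs of [1] are Lipschitz, and for them we prove convergence under every schedule.

The closest classical result is the urn theorem of Hill, Lane, and Sudderth [2]: a running average converges when the next success probability is a continuous function of that average. For Markov noise, the Poisson equation method [3], [4] assumes Hölder continuous transition matrices and bounds the bias linearly in the change of the matrix. Growing batches are treated through a bias bound of order $1/L_n$ [5]. Theorem 3.1(b) below combines these standard estimates. Theorem 3.1(a) improves the resulting order $\omega/L_n$ to $\omega^2/L_n$ for nondecreasing schedules. The examples show that this order is optimal, and that the improvement fails without monotonicity. Examples of nonconvergence such as [6], [7] rely on cycles in a multidimensional mean dynamics. Here the mean dynamics is scalar, and all of its trajectories converge.

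The mechanism of our examples is the ratchet effect behind Parrondo's games [8], and we analyze it with perturbed test functions [9]. The upper bound adapts the use of entropy increments in [10] and the entropy balance for feedback systems [11].

Section II recalls the drill, and Section III states the results. Section IV proves convergence, Section V constructs the examples, and Section VI concludes.

## II. THE DRILL AND THE DECENTRALIZED POLICIES

### A. Markov Model

As in [1], the state $s=(x_1,x_2,\alpha_A,\alpha_B)\in S=\{1,\dots,10\}^4$ lists the positions of two defenders and two attackers. In a tie, Defender 1 counts as being on the left. Let $f(s)=1$ if $x_1\le x_2$, and $f(s)=0$ otherwise.

Each defender either stays or attempts a step to a neighboring site. A step toward the other defender succeeds with probability $p$, and a step away with probability $q$, where $0<q<1/2<p<1$. An attacker stays put until it shares a site with a defender, and then reappears at a uniformly chosen site. All random draws are independent.

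### B. Decentralized Optimization

Defender $i$ sees $s_i=(x_i,\alpha_A,\alpha_B)$ and presumes that $f=1$ with probability $\theta$, independently at each stage. This gives a subjective decision problem whose transition probabilities are affine in $\theta$. Its stage cost is $g_i(s_i,u,\theta)$ and its discount factor is $\rho\in(0,1)$. The defender plays $u$ with probability proportional to $\exp(-\mathcal Q_i(s_i,u,\theta)/\tau)$, where $\mathcal Q_i$ is the optimal action value. The constants $p,q,\rho$ and $\tau>0$ are arbitrary and fixed throughout.

Let $P_\theta$ be the resulting true transition matrix and $\pi_\theta$ its stationary distribution. Set
$$\Pi(\theta)=\pi_\theta f,\qquad H_\theta=\sum_{k\ge1}\big(P_\theta^kf-\Pi(\theta)\big).$$
A value $\theta$ is *consistent* if $\Pi(\theta)=\theta$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at zero. A function of $\theta$ *has modulus* $\omega$ if its increments are at most $C\omega(|\theta-\theta'|)$ for some $C$. Every continuous function on $[0,1]$ has some modulus.

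The positive constants $C,c$ may change from line to line. We use the $\ell^1$ norm for measures, the maximum absolute row sum for matrices, and the supremum norm for functions.

**Proposition 2.1:** Suppose the costs have modulus $\omega$.

1) The $P_\theta$ are irreducible and have positive diagonals. They have a common support, on which their entries are bounded away from zero.
2) $\|P_\theta^k-\mathbf 1\pi_\theta\|\le Ce^{-ck}$.
3) $\pi_\theta$, $H_\theta$, and $P_\theta^k$ (uniformly in $k$) have modulus $\omega$.

*Proof:* All action probabilities are bounded away from zero, and an intercepted attacker can reappear anywhere, including its present site. This gives 1), and hence 2). The Bellman operator is a contraction, and $|\theta-\theta'|\le C\omega(|\theta-\theta'|)$, so the $\mathcal Q_i$ and $P_\theta$ have modulus $\omega$. The rest is standard perturbation theory for ergodic chains (cf. [12]). $\square$

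## III. COOPERATION OVER FINITE INTERVALS

A *schedule* is a deterministic sequence of positive integers $L_0,L_1,\dots$. Interval $n$ starts in the state $s(n)$ where the previous interval ended, and runs for $L_n$ stages under $P_{\theta(n)}$. Let $F(n)$ be the average of $f$ over the $L_n$ states reached. The update is that of [1, Algorithm 4.1]:
$$\theta(n+1)=\theta(n)+\frac{F(n)-\theta(n)}{n+1}.\tag{1}$$
Thus $n\theta(n)=\sum_{m<n}F(m)$. All results below hold for every $s(0)$ and $\theta(0)$.

**Theorem 3.1:** Suppose the costs have modulus $\omega$. Almost surely, every limit point of $\theta(n)$ is consistent. Moreover, $\theta(n)$ converges almost surely if either

(a) the schedule is nondecreasing and
$$\sum_n\frac{\omega(1/n)^2}{nL_n}<\infty,\tag{2}$$

(b) or the schedule is arbitrary and $\sum_n\omega(n^{-1/2})/(nL_n)<\infty$.

Call a schedule *regular* if it is nondecreasing, $L_n=n^{o(1)}$, and $L_{2n}\le2L_n$ for large $n$. Fix any $0<a<b<1$.

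**Theorem 3.2:** Let the schedule be regular, and let $\omega$ be a modulus with $\omega(h)\ge ch^{1/7}$ on $[0,1]$. If the series (2) diverges, there are costs with modulus $\omega$ for which the set of limit points of $\theta(n)$ is almost surely $[a,b]$.

Adding $h^{1/7}$ to a modulus does not affect the convergence of (2), so this lower bound on $\omega$ is mild.

**Corollary 3.1:** A regular schedule gives almost sure convergence for all continuous costs if and only if $\sum 1/(nL_n)<\infty$.

*Proof:* Sufficiency follows from Theorem 3.1. If the series diverges, choose $a_n\downarrow0$ with $\sum a_n^2/(nL_n)=\infty$. Apply Theorem 3.2 to a modulus with $\omega(1/n)\ge a_n$ and $\omega(h)\ge h^{1/7}$. $\square$

For $\beta>0$, define the modulus $\omega_\beta(h)=(1+\beta+\log(1/h))^{-\beta}$ on $(0,1]$, extended by a constant beyond $1$.

**Theorem 3.3:** For any positive integers $L\ne L'$, there are costs with modulus $\omega_1$ such that:

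1) under every nondecreasing schedule, $\theta(n)$ converges almost surely;
2) under the schedule $L,L',L,L',\dots$, its set of limit points is almost surely $[a,b]$.

Table I specializes the three theorems to these moduli.

**TABLE I.** EXACT THRESHOLDS FOR COSTS WITH MODULUS $\omega_\beta$

| Schedule | Convergence for all such costs if and only if |
|---|---|
| Constant | $\beta>1/2$ |
| $L_n=\lceil\log^r(n+2)\rceil$, $r>0$ | $2\beta+r>1$ |
| Two alternating lengths | $\beta>1$ |

## IV. ANALYSIS OF CONVERGENCE

Let $\mathcal F_n$ be the history up to the start of interval $n$, and let $\delta(n)=F(n)-\Pi(\theta(n))$. With $\theta=\theta(n)$,
$$E[\delta(n)\mid\mathcal F_n]=L_n^{-1}\big((I-P_\theta^{L_n})H_\theta\big)(s(n)).\tag{3}$$

### A. The Bias of an Epoch

*Epoch* $j$ consists of the $T=2j+1$ intervals with $j^2\le n<(j+1)^2$. Let $Z_j$ be the sum of $\delta(n)$ over the epoch. In this subsection we condition on $\mathcal F_{j^2}$, and a bar denotes evaluation at $\theta(j^2)$. Put $\varepsilon=\omega(1/j)$. The parameter moves by at most $3/j$ during the epoch, so every matrix used is within $C\varepsilon$ of $\bar P$. Constants do not depend on $j$ or on the lengths.

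**Claim 4.1:** $|EZ_j|\le C+C\varepsilon\sum_n 1/L_n$, where $n$ ranges over the epoch.

*Proof:* The function in (3) is within $C\varepsilon/L_n$ of its barred version. The latter has size $O(1/L_n)$ and $\bar\pi$-mean zero. After $k$ stages, the law of the state is within $C\varepsilon+Ce^{-ck}$ of $\bar\pi$. Summing gives the claim. $\square$

For the rest of this subsection, suppose $L_n=L$ throughout the epoch. We gain a second factor of $\varepsilon$ by showing that the parameter carries little information about the current state.

Let $Y_k$ be the sum of $f$ over the first $k$ stages of the epoch. Let $\mu_k$ be the joint law of $Y_k$ and the state after $k$ stages, for $0\le k\le TL$. Define the following operators on measures on $\mathbb Z\times S$:

- $M_\theta$ moves $(y,s)$ to $(y+f(s'),s')$ with probability $P_\theta(s,s')$.
- $\nabla$ is the identity minus the unit shift in $y$. It commutes with $M_\theta$.
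- $R$ keeps $y$ and resamples $s$ from $\bar\pi$.

Put $r_k=\|\mu_k\nabla\|$ and $d_k=\|\mu_k-\mu_kR\|$.

**Claim 4.2:** There are $m,y_*,s_*$ such that, from every state, there are two possible $m$-stage paths to $s_*$ along which $f$ sums to $y_*$ and $y_*+1$, respectively. Furthermore, for every $\theta$ used in the epoch and every $i$,
$$\|(M_\theta^i-\bar M^i)\nabla\|\le C\varepsilon.\tag{4}$$

*Proof:* Fix $s_*$. From each state, choose a path to $s_*$ that meets both values of $f$, and let $y_*$ bound the lengths of these paths. Inserting self-loops gives length $m=2y_*+1$ with either required sum.

Now divide a run of $M_\theta$ into blocks of $m$ stages. Each block can be declared, independently and with a fixed positive probability, a *coin block*. Such a block ends at $s_*$ and adds $y_*$ plus a fair bit to $y$. This is a standard coupling device [13].

Start two copies with $y$-coordinates differing by at most one. Give them the same coin blocks and, after the first coin block, the same moves. Let $J$ be the index of that block, and $B$ the number of coin blocks within $i$ stages. If $B\ge1$, then given everything except the bits, the final states agree and the counts are translates of a Binomial$(B,1/2)$ variable by amounts differing by at most $mJ+1$. The distance between the two laws is therefore at most
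$$CE\big[(mJ+1)(B+1)^{-1/2}\big]\le C(i+1)^{-1/2},$$
by the Cauchy–Schwarz inequality.

It follows that $\|M_\theta^i\nabla\|\le C(i+1)^{-1/2}$. Since the rows of $M_\theta-\bar M$ sum to zero, it also follows that $\|(M_\theta-\bar M)\bar M^i\|\le C\varepsilon(i+1)^{-1/2}$. By telescoping, the left side of (4) is at most
$$\sum_{l<i}\|M_\theta^l\nabla\|\,\|(M_\theta-\bar M)\bar M^{i-1-l}\|\le C\varepsilon\sum_{l<i}\frac1{\sqrt{(l+1)(i-l)}}\le C\varepsilon.\qquad\square$$

**Claim 4.3:** $\sum_k r_k^2\le C\big(TL\varepsilon^2+\log(TL+1)\big)$.

*Proof:* The measure $\nu(y,s)=\bar\pi(s)$ is invariant for $\bar M$. Put $\phi_k=\mu_k/\nu$ and $D_k=\sum\mu_k\log\phi_k$. Then $D_0\le C$. Since $\mu_k$ is supported on a set of $\nu$-mass $k+1$, Jensen's inequality gives $D_k\ge-\log(k+1)$.

Let $\Gamma$ be the joint law of the pairs $x,x'\in\mathbb Z\times S$ at stages $k$ and $k+1$. Define two further probability measures,
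$$\bar\Gamma(x,x')=\nu(x)\bar M(x,x')\phi_k(x),\qquad\Gamma^*(x,x')=\nu(x)\bar M(x,x')\phi_{k+1}(x').$$
The conditional law of $x'$ given $x$ is an average of rows $M_\theta(x,\cdot)$. Proposition 2.1 and the $\chi^2$ bound on relative entropy give $\mathrm{KL}(\Gamma\|\bar\Gamma)\le C\varepsilon^2$. By the definitions,
$$\mathrm{KL}(\Gamma\|\Gamma^*)=\mathrm{KL}(\Gamma\|\bar\Gamma)+D_k-D_{k+1}.$$
Let $e_k=\|\bar\Gamma-\Gamma^*\|$. Pinsker's inequality yields
$$e_k^2\le4(D_k-D_{k+1})+C\varepsilon^2.$$

For each possible transition $s\to s'$,
$$\sum_y|\phi_k(y,s)-\phi_{k+1}(y+f(s'),s')|\le Ce_k.$$
The two paths in Claim 4.2 lead from $(y+1,s)$ and $(y,s)$ to the same point. Summing along them gives $r_k\le C(e_k+\dots+e_{k+m-1})$. Square and sum over $k$, using $r_k\le2$ for the last $m$ indices. $\square$

Claim 4.3 controls a typical stage. We need to control the stages at which intervals begin.

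**Claim 4.4:** $\sum_{l<T}d_{lL}^2\le C(T\varepsilon^2+\log T)$.

*Proof:* Suppose an interval begins at stage $k_0$. Split $\mu_{k_0}$ according to the value of $\theta$ and apply (4). For $0\le i\le L$, this shows that $r_{k_0+i}$ is within $C\varepsilon$ of $\|\mu_{k_0}\nabla\bar M^i\|$, which is nonincreasing in $i$. Hence $r_k\le r_{k'}+C\varepsilon$ whenever $k-L\le k'\le k$. Square, average over $k'$, and use Claim 4.3. For every residue $i$, we obtain
$$\sum_{k\equiv i\ (\mathrm{mod}\ L)}r_k^2\le4+\frac2L\sum_kr_k^2+CT\varepsilon^2\le C(T\varepsilon^2+\log T).\tag{5}$$

Let $\bar P$ act on the state alone. Then $\|\mu_{k+1}-\mu_k\bar M\|\le C\varepsilon$ and $\|\mu_k\bar M-\mu_k\bar P\|\le r_k$. Since $\|\bar P^i(I-R)\|\le Ce^{-ci}$, iteration gives
$$d_k\le Ce^{-ck}+C\sum_{i=1}^ke^{-ci}(r_{k-i}+\varepsilon).$$
The claim follows from the Cauchy–Schwarz inequality and (5). $\square$

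**Claim 4.5:** If $L_n=L$ throughout the epoch, then $|EZ_j|\le C(T\varepsilon^2+\log T)/L$.

*Proof:* Write the function in (3) as
$$\psi_\theta+L^{-1}(I-P_\theta^L)\bar H,\qquad\psi_\theta=L^{-1}(I-P_\theta^L)(H_\theta-\bar H).$$
The second term contributes $L^{-1}E[\bar H(s(n))-\bar H(s(n+1))]$, which telescopes.

For the first term, $\|\psi_\theta\|\le C\varepsilon/L$ and $\pi_\theta\psi_\theta=0$. Thus $|\bar\pi\psi_\theta|\le C\varepsilon^2/L$. At $n=j^2+l$, the parameter $\theta(n)$ is a function of $Y_{lL}$. Comparing $\mu_{lL}$ with $\mu_{lL}R$ therefore gives
$$|E\psi_{\theta(n)}(s(n))|\le C(\varepsilon^2+\varepsilon d_{lL})/L\le C(\varepsilon^2+d_{lL}^2)/L.$$
Now apply Claim 4.4. $\square$

### B. Proof of Theorem 3.1

We first write $\delta=\delta'+\delta''$, where $\sum\delta'(n)/(n+1)$ converges almost surely and
$$|\delta''(n)|\le C\omega(n^{-1/2})^e/L_n.\tag{6}$$
Here $e=1$ for an arbitrary schedule, and we may take $e=2$ for a nondecreasing one.

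By Claims 4.1 and 4.5, we can choose $\delta''$ satisfying (6) so that its sum over epoch $j$ is within $C\log T$ of $E[Z_j\mid\mathcal F_{j^2}]$. The exception is an epoch in which a nondecreasing schedule changes length. There we set $\delta''=0$. The $i$th such epoch has $j\ge i$ and all lengths at least $i$, so (3) gives $j^{-2}|E[Z_j\mid\mathcal F_{j^2}]|\le C/i^2$.

Since $|Z_j|\le T$, the martingale $\sum_jj^{-2}(Z_j-E[Z_j\mid\mathcal F_{j^2}])$ is bounded in $L^2$. Hence the series of epoch sums of $\delta'$, weighted by $j^{-2}$, converges almost surely. Changing the weights to $1/(n+1)$ costs $O(j^{-2})$ per epoch, and an incomplete epoch contributes $O(1/j)$. This gives the decomposition.

Put $\Delta(\theta)=\Pi(\theta)-\theta$. The increments in (1) are $(\Delta(\theta(n))+\delta'(n)+\delta''(n))/(n+1)$, and $\delta''(n)\to0$. The set of limit points is an interval. If it is a single point, then $\Delta$ vanishes there, because $\sum1/n=\infty$.

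Otherwise, every closed subinterval of its interior is crossed infinitely often in both directions. Late crossings against the sign of $\Delta$ are impossible on a subinterval where $|\Delta|\ge c$. Thus $\Delta$ vanishes on the limit set in this case too. Each late crossing must then be supplied by $\delta''$, which is impossible if $\sum|\delta''(n)|/n<\infty$.

This last series converges under (b). Under (a), it is at most a constant times
$$\sum_j\frac{\omega(1/j)^2}{jL_{j^2}}\le\sum_j\frac{\omega(1/j)^2}{jL_j}<\infty.\qquad\square$$

The same crossing argument, with $\delta''=0$, gives convergence for all continuous costs when the errors are bounded martingale differences. The examples below therefore converge under unbiased measurement.

## V. EXAMPLES OF NONCONVERGENCE

### A. Policies with a Prescribed Steady State

For $t$ near $[a,b]$ and small $v\in\mathbb R^3$, put
$$\pi=\Big(t,\ \frac{1-t}2-v_1,\ \frac{1-t}2+v_1\Big).$$
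Let $Q$ be the generator on $\{1,2,3\}$ whose nonzero jump rates are
$$Q_{12}=\frac{1-t}{1-v_2},\quad Q_{21}=\frac{t(1-t)}{(1-v_2)\pi_2},\quad Q_{23}=\frac{t\pi_3}{(1+v_3)\pi_2},\quad Q_{32}=\frac t{1+v_3}.$$
It is reversible with respect to $\pi$. With $f=(1,0,0)^T$, the mean-zero solution of $-Qh=f-t$ satisfies
$$h_1-h_2=1-v_2,\qquad h_2-h_3=1+v_3.\tag{7}$$

Let Defender 2 walk to site 1 and stay there. Let Defender 1 walk to $\{1,2,3\}$ and randomize there so that, with Defender 2 at site 1, its position has transition matrix $I+\eta Q$. This is possible for small $\eta>0$. The chain of positions $(x_1,x_2)$ then has one closed class, which is aperiodic. On that class, $f$ is as above and
$$H=h/\eta-(f-t).\tag{8}$$

Next, mix both policies with the uniform policy, giving the latter a small weight $\epsilon$. The stationary mean of $f$ is smooth in $(t,v,\epsilon)$ and equals $t$ at $\epsilon=0$. By the implicit function theorem, we can reparametrize $t$ so that this mean equals $t$ for all small $\epsilon$ and $v$.

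These policies ignore the attackers, so from now on a state means $(x_1,x_2)$. The corresponding $P,\pi,H$ are smooth in $(t,v,\epsilon)$. In each example we choose $\eta$ first, then $\epsilon>0$ and a radius $r_0<\min(a,1-b)$.

Let $t(\theta)$ be the point of $[a,b]$ nearest to $\theta$. Let $v(\theta)$ have modulus $\omega$, with $|v|\le r_0$. If $p_i(u\mid x_i,\theta)$ denotes the resulting policy, define
$$g_i(s_i,u,\theta)=\tau\log\frac{\max_{u'}p_i(u'\mid x_i,\theta)}{p_i(u\mid x_i,\theta)}.$$
These costs have modulus $\omega$, and their minimum over $u$ is zero in every state. The optimal cost-to-go is therefore zero, and the softmax policy is exactly $p_i$.

Thus $\Pi(\theta)=t(\theta)$. By Theorem 3.1, all limit points lie in $[a,b]$. It remains to choose $v$ so that, almost surely,
$$\liminf\theta(n)\le a,\qquad\limsup\theta(n)\ge b.\tag{9}$$

For each sign $\sigma$ and large $N$, we will construct a Lipschitz *pattern* $V:[0,1]\to\mathbb R^3$. It pushes $\theta(n)$ in direction $\sigma$ during a *pass* $N\le n\le N'$. The patterns will have modulus $\omega$ with a constant independent of $N$, and $\|V\|\to0$ as $N\to\infty$. We set $v=\sum_jV_j$, using signs $\sigma_j=(-1)^j$ and starting times $N_j$.

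**Claim 5.1:** Suppose $h/\omega(h)\to0$ as $h\to0$. If the $N_j$ grow fast enough, then the passes are disjoint, $\sum\|V_j\|\le r_0$, and $v$ has modulus $\omega$. Moreover,
$$v=v^\circ+V_j+O(1/N_j'),$$
where $v^\circ=\sum_{i<j}V_i$ has Lipschitz constant at most $\sqrt{N_j}$.

*Proof:* All assertions except the modulus follow by choosing $N_j$ large in turn. For the modulus, start with $h_0=1$. Given $h_{j-1}$, require $2\|V_j\|\le2^{-j}\omega(h_{j-1})$. Then choose $h_j<h_{j-1}/2$ so that $\mathrm{Lip}(V_j)h\le2^{-j}\omega(h)$ for $h\le h_j$. At any distance $h$, every pattern but at most one changes by at most $2^{-j}\omega(h)$. The remaining one changes by at most $C\omega(h)$. $\square$

The hypothesis holds for the moduli of Theorems 3.2 and 3.3. During a pass, one update changes $t$ and $v^\circ$ by $O(n^{-1/2})$, and the later patterns have total size $O(1/n)$.

### B. Proof of Theorem 3.3

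Part 1) follows from Theorem 3.1(a). For part 2), the idea is that the denominator of the running average reveals information about the parity of $n$. A policy depending only on $\theta$ can then synchronize with the schedule.

Let $\varphi_L=L^{-1}(I-P^L)H$, and let $U_0,U_1$ be the $\pi$-mean-zero solutions of
$$U_0=\varphi_L+P^LU_1,\qquad U_1=\varphi_{L'}+P^{L'}U_0.\tag{10}$$
Let $\partial$ be the derivative in $v$ along $d=(\operatorname{sign}(L'-L),0,0)$. Put $\psi=\partial\varphi_L+(\partial P^L)U_1$.

**Claim 5.2:** We can choose $\eta,\epsilon,r_0,\gamma>0$ so that $\pi\psi\ge\gamma$ for $t\in[a,b]$ and $|v|\le r_0$.

*Proof:* Differentiating $\pi\varphi_L=0$ and $\pi P^L=\pi$ gives $\pi\psi=(\partial\pi)(U_1-U_0)$. By (10),
$$(I-P^{L+L'})(U_1-U_0)=\Big(\frac1{L'}-\frac1L\Big)(I-P^L)(I-P^{L'})H.$$
Take $\epsilon=0$ and $v=0$, and restrict to the closed class. Expanding on the eigenvectors of $Q$ gives
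$$U_1-U_0=\frac{L-L'}{L+L'}\Big(I+\frac\eta2Q\Big)(f-t)+O(\eta^2).$$
Here $\partial\pi=\operatorname{sign}(L'-L)(0,-1,1)$ and $Qf=(t-1,2t,0)^T$. Hence
$$\pi\psi=\eta t\frac{|L'-L|}{L+L'}+O(\eta^2).$$
Fix a small $\eta$, and use continuity in $\epsilon$ and $v$. $\square$

Let $\Lambda=\operatorname{lcm}(L,L')$, so that $J_n=\Lambda n\theta(n)$ is an integer. Put $N'=N^2$ and $A=16/(\gamma\log N)$. Let $\mathcal E$ be the set of $\theta\in[0,1]$ for which $\Lambda\theta$ is a fraction whose reduced denominator is even and at most $N^2$. The pattern is
$$V(\theta)=\sigma A\max\{0,\,1-\Lambda N^4\operatorname{dist}(\theta,\mathcal E)\}\,d.$$
It has modulus $\omega_1$ uniformly in $N$, by concavity and the bound $A\le C\omega_1(1/(\Lambda N^4))$.

Distinct fractions with denominators at most $N^2$ differ by at least $N^{-4}$. Throughout the pass, therefore, $V(\theta(n))=\sigma A\chi_nd$, where $\chi_n$ is the indicator that $2^{e(n)}$ does not divide $J_n$, and $e(n)$ is the exponent of $2$ in $n$. In particular, $\chi_n=0$ for odd $n$.

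Write $\psi(n)$ and $U(n)$ for $\psi$ and $U_{n\bmod2}$, evaluated at the state $s(n)$ and the parameters $(t(\theta(n)),v^\circ(\theta(n)))$.

**Claim 5.3:** There is a fixed $m$ such that $E[\chi_n\psi(n)\mid\mathcal F_{n-m}]\ge\gamma/4$ for all even $n$ in all sufficiently late passes.

*Proof:* Choose $k\ge1$ with $2^{-k}\sup|\psi|\le\gamma/8$. Under a fixed policy, consider the chain $(J_n\bmod2^k,s(n))$ at even times. It can remain at positions $(2,1)$, where $f=0$. A one-stage excursion to $(1,1)$ adds either $\Lambda/L$ or $\Lambda/L'$ to $J_n$, and one of these is odd. The chain is thus irreducible and aperiodic. Its stationary law is uniform$\,\otimes\,\pi$, and convergence is uniform over our compact family of policies.

Replacing $e(n)$ by $\min(e(n),k)$ changes $\chi_n$ only when $2^k$ divides $J_n$. Under the stationary law, the modified product $\chi_n\psi$ has mean at least $\gamma/2$, and the replacement costs at most $\gamma/8$. Choose $m$ even and large. Over $m$ intervals of a late pass, the actual policy is within $o(1)$ of a fixed policy $(t,v^\circ)$, which proves the claim. $\square$

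By (10) and Taylor expansion,
$$E[\delta(n)+U(n+1)-U(n)\mid\mathcal F_n]=\sigma A\chi_n\psi(n)+O(A^2+n^{-1/2}).$$
Divide by $n+1$ and sum over the pass. The $U$ terms contribute $O(1/N)$, and the remainders contribute $O(1/\log N)$. The martingale error has variance $O(1/N)$. So does the error from replacing $\chi_n\psi(n)$ by its expectation given $\mathcal F_{n-m}$, since it splits into $m$ martingales.

Taking $\sum1/N_j<\infty$, we obtain, almost surely along the passes,
$$\sigma\big(\theta(N^2)-\theta(N)\big)\ge\sum_{n=N}^{N^2-1}\frac{\sigma\big(t(\theta(n))-\theta(n)\big)}{n+1}+\frac{\gamma A}8\log N-o(1).$$
The middle term equals $2$. If $\sigma=1$ and $\theta(n)\le b$ throughout the pass, the sum is nonnegative. This is impossible in a late pass, because the left side is at most $1$. Hence $\theta(n)$ exceeds $b$ in every late positive pass. Likewise, it falls below $a$ in every late negative pass. This proves (9). $\square$

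### C. A Second Order Drift

For a regular schedule, Claim 4.5 rules out a first order effect. We now identify a second order effect of a policy that oscillates rapidly in $\theta$.

For $d\in\mathbb C^3$, let $\partial=\sum d_l\,\partial/\partial v_l$ and $\bar\partial=\sum\bar d_l\,\partial/\partial v_l$. Consider an interval of length $L$ from $s$ to $s'$, with observed frequency $F$. For $\zeta\in[1/16,32]$, $\theta\in[0,1]$, and $l=0,1,2$, define
$$(K_lw)(s)=E_s\big[e^{il\eta L\zeta(F-\theta)}w(s')\big].$$
Equivalently, $K_l=e^{-il\eta L\zeta\theta}\big(P\operatorname{diag}(e^{il\eta\zeta f})\big)^L$.

Take $64\eta<2\pi$. For $l=1,2$, the matrix $P\operatorname{diag}(e^{il\eta\zeta f})$ has spectral radius below one. Indeed, an eigenvector $w$ with eigenvalue $\xi$ on the unit circle would have constant modulus, and would satisfy $e^{il\eta\zeta f(s')}w(s')=\xi w(s)$ on every possible transition. Self-loops at both values of $f$ rule this out. At $\epsilon=0$, this argument applies to the closed class, and the transient block also has spectral radius below one.

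We can therefore define
$$W=(I-K_1)^{-1}(I-K_0)\partial H,\qquad G=\tfrac12\operatorname{Re}\,\pi\big[(\bar\partial K_1)W-(\bar\partial K_0)\partial H\big].\tag{11}$$

**Claim 5.4:** For a regular schedule, we can choose $\eta,\epsilon,r_0,\gamma>0$ and directions $d_+,d_-$ so that the following hold for $L=L_n$, all large $n$, $t\in[a,b]$, and $|v|\le r_0$.

1) The $K_l$ and the inverses of $I-K_1$, $I-K_2$, and $I-K_0+\mathbf1\pi$ are bounded uniformly in $n$. So are their derivatives of any fixed order in $(t,v,\theta,\zeta)$.
2) If $d=d_\sigma$ and $|\theta-t|\le r_0$, then $\sigma G\ge\gamma$ for all $\zeta\in[1/16,32]$.

*Proof:* *Case 1: $L_n\to\infty$.* By compactness and the spectral bounds, $K_1$, $K_2$, and $K_0-\mathbf1\pi$ tend to zero geometrically in $L$. Differentiation adds only polynomial factors. This proves 1), and shows that
$$G\to-\tfrac12\operatorname{Re}\big[(\bar\partial\pi)(\partial H)\big]$$
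uniformly. Take $d_\sigma=(1,0,\sigma)$. At $\epsilon=0$, equations (7) and (8) make this limit equal to $\sigma/(2\eta)$. Its sign persists for small $\epsilon$.

*Case 2: $L_n=L$ eventually.* Part 1) follows from smoothness. Take $d_\sigma=(1,-\sigma i,0)$, $\epsilon=0$, $v=0$, and $\theta=t$. Then $G$ can be computed on the closed class. With $D=\operatorname{diag}(f-t)$,
$$K_l=I+L\eta(Q+il\zeta D)+O(\eta^2),$$
and this expansion can be differentiated in $v$.

By (7), $\partial h$ equals $\sigma if$ plus a constant vector. Thus $\eta W\to\sigma iZ$ as $\eta\to0$, where $(Q+i\zeta D)Z=Qf$. This system reads
$$Z_2-Z_1+i\zeta Z_1=-1,\quad 2Z_1-(3+i\zeta)Z_2+Z_3=2,\quad Z_2=(1+i\zeta)Z_3.$$
Its unique solution is
$$Z=-\frac{(2+i\zeta,\ 2+2i\zeta,\ 2)^T}{i\zeta(3+i\zeta)}.$$
Using $\pi\bar\partial Q=-(\bar\partial\pi)Q$ and $\bar\partial\pi=(0,-1,1)$, we find
$$\frac GL\to\tfrac12\operatorname{Re}\big[-\sigma i(\bar\partial\pi)Q(Z-f)\big]=-\frac{\sigma\zeta t}2\operatorname{Re}(Z_2-Z_3)=\frac{3\sigma t\zeta}{9+\zeta^2},$$
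uniformly in $t$ and $\zeta$. Fix a small $\eta$, and use continuity in $\epsilon$, $v$, and $\theta-t$. $\square$

### D. Proof of Theorem 3.2

We vary the frequency of the pattern with $\theta$. At time $n$, Claim 5.4 then applies in a narrow zone. This zone travels across $[0,1]$ and pushes the parameter ahead of it.

Let $\ell(x)$ be the piecewise linear function with $\ell(2^k)=L_{2^k}$. Put
$$\lambda(x)=x\ell(x),\qquad A(x)=\omega(1/\lambda(x)),\qquad B(x)=A(x)^2/\ell(x).$$
For large arguments, $\ell(n)/L_n\in[1/2,2]$ and $\ell(2x)\le2\ell(x)$. The logarithmic derivatives of all four functions are $O(1/x)$ almost everywhere. The function $B$ decreases to zero, and the hypotheses give $x^{-1/3}=o(B(x))$.

Also $B(x)\ge\omega(x^{-2})^2/\ell(x^2)$ for large $x$. Substituting $y=x^2$ and using the divergence of (2), we get $\int^\infty B(x)\,dx/x=\infty$.

Fix $\kappa>0$ so that $\gamma A(x)^2/L_n\ge4\kappa B(n)$ for large $n$ and $n\le x\le2n$. Define
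$$z(x)=\kappa\int_N^xB(y)\frac{dy}y,$$
and define $N'$ by $z(N')=1$. Let $x(\theta)=z^{-1}(\theta)$ if $\sigma=1$, and $x(\theta)=z^{-1}(1-\theta)$ if $\sigma=-1$. For large $N$, we have $|x'(\theta)|\le x(\theta)^{4/3}$. The pattern is
$$V(\theta)=A(x(\theta))\operatorname{Re}\big(e^{i\Phi(\theta)}d_\sigma\big),\qquad\Phi(\theta)=\eta\int_0^\theta\lambda(x(y))\,dy.$$

With $\lambda=\lambda(x(\theta))$, we have $|V|\le C\omega(1/\lambda)$ and $|V'|\le C\lambda\omega(1/\lambda)$. On a segment of length $h$, use the first bound where $\lambda\ge1/h$, and the second where $\lambda\le1/h$. Since $\lambda\omega(1/\lambda)$ is nondecreasing, the oscillation is at most $C\omega(h)$. Claim 5.1 therefore applies.

**Claim 5.5:** In each late pass there are uniformly bounded functions $U_n(\theta,s)$, defined for $n/2\le x(\theta)\le4n$, with the following property. Write $U(n)=U_n(\theta(n),s(n))$. If $L_{n+1}=L_n$, $n\le x(\theta(n))\le2n$, and $|\theta(n)-t(\theta(n))|\le r_0$, then
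$$\sigma E[\delta(n)+U(n+1)-U(n)\mid\mathcal F_n]\ge3\kappa B(n).\tag{12}$$

*Proof:* Put $L=L_n$ and $\zeta=\lambda(x(\theta))/((n+1)L)$, which lies in $[1/16,32]$. At the parameters $(t(\theta),v^\circ(\theta),\theta,\zeta)$, define
$$\begin{aligned}
y_0&=\tfrac12\operatorname{Re}\big[(\bar\partial K_1)W-(\bar\partial K_0)\partial H\big],\\
y_2&=\tfrac14(K_2-K_0)\partial^2H+\tfrac12\big[(\partial K_1)W-(\partial K_0)\partial H\big],\\
w_0&=(I-K_0+\mathbf1\pi)^{-1}y_0,\qquad w_1=W-\partial H,\qquad w_2=(I-K_2)^{-1}y_2.
\end{aligned}$$
With $A=A(x(\theta))$ and $\Phi=\Phi(\theta)$, set
$$U_n=\frac1L\Big[H_{t(\theta),v(\theta)}+A\operatorname{Re}(e^{i\Phi}w_1)+A^2\operatorname{Re}(e^{2i\Phi}w_2)+A^2w_0\Big].$$

One update changes $x(\theta)$ by a relative amount $O(n^{-2/3})$. The phase therefore advances by $\eta L\zeta(F-\theta)+O(Ln^{-2/3})$. At a total cost of $O(n^{-1/2})$, we may drop this phase error and the later patterns, and hold $t,v^\circ,A$ and the $w_l$ fixed over the update.

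By (3), $\delta(n)$ cancels in expectation against the change of $H/L$ at a fixed policy. What remains of the $H$ term is the change of policy, evaluated at the final state. Expand it using
$$H_{t,v^\circ+V}=H+A\operatorname{Re}(e^{i\Phi}\partial H)+\tfrac14A^2\big[\operatorname{Re}(e^{2i\Phi}\partial^2H)+\partial\bar\partial H\big]+O(A^3).$$
Under the actual policy, each $K_l$ becomes $K_l+\frac A2(e^{i\Phi}\partial K_l+e^{-i\Phi}\bar\partial K_l)+O(A^2)$. Collecting terms, the expectation in (12) equals the following function evaluated at $s(n)$:
$$\begin{aligned}
&\frac AL\operatorname{Re}\Big(e^{i\Phi}\big[(K_1-K_0)\partial H-(I-K_1)w_1\big]\Big)+\frac{A^2}L\operatorname{Re}\Big(e^{2i\Phi}\big[y_2-(I-K_2)w_2\big]\Big)\\
&\qquad+\frac{A^2}L\big[y_0-(I-K_0)w_0\big]+O(A^3/L+n^{-1/2}).
\end{aligned}$$
The first two brackets vanish, and the third is the constant $\pi y_0=G$. The remainder is $o(B(n))$. Claim 5.4 and the choice of $\kappa$ now give (12). $\square$

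Consider a late pass with $\sigma=1$. Let $n_0$ be the first integer with $z(n_0)\ge a-r_0$, and $n_1$ the last with $z(2n_1)\le b$. Along these passes,
$$z(2n_0)\to a-r_0,\qquad z(n_1)\to b.$$
Since $\liminf\theta(n)\ge a$, almost surely $\theta(n_0)>z(2n_0)$ in all late positive passes.

For $n_0\le n\le n_1$, call $[z(n),z(2n)]$ the *zone*. In the zone, $0\le t(\theta)-\theta\le r_0$. Put
$$X_n=n(\theta(n)-z(n))+U(n).$$
Its increment is
$$F(n)-z(n)-(n+1)\big(z(n+1)-z(n)\big)+U(n+1)-U(n).$$
We have $(n+1)(z(n+1)-z(n))\le2\kappa B(n)$. So while $\theta(n)$ is in the zone, (12) shows that the conditional mean increment is at least $\kappa B(n)\ge n^{-1/3}$, unless the length changes at that step. At such a step it is at least $-C$, and there are at most $L_m$ such steps before time $m$.

Suppose $\theta(n_0)$ is above the zone, and $\theta$ first falls below it at a time $m\le n_1$. Let $k-1$ be the last earlier time at which $\theta$ was above the zone. Then $\theta(k)\ge z(2k-2)-1/k$, so $X_k\ge ck^{2/3}$. On the other hand, $X_m\le C$, and $\theta(n)$ is in the zone for $k\le n<m$. Consequently,
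$$\sum_{n=k}^{m-1}\mathbf1_{\{\theta(n)\text{ in zone}\}}\big(X_{n+1}-E[X_{n+1}\mid\mathcal F_n]\big)\le CL_m-ck^{2/3}-(m-k)m^{-1/3}\le-cm^{2/3}.$$

For fixed $k$ and $m$, the left side is a sum of bounded martingale differences. Azuma's inequality bounds the probability of this event by $e^{-cm^{1/3}}$. The probability of any such crossing during the pass is thus at most
$$\sum_{m\ge N}me^{-cm^{1/3}}.$$
These bounds are summable over the passes when the $N_j$ grow fast enough. By the Borel–Cantelli lemma, almost surely $\theta(n_1)\ge z(n_1)$ in all late positive passes. Hence $\limsup\theta(n)\ge b$.

Applying the same argument to $1-\theta$ and $1-F$ in the negative passes gives $\liminf\theta(n)\le a$. This proves (9), and with it Theorem 3.2. $\square$

## VI. CONCLUDING REMARKS

In every example, the differential equation used in [1] is $\dot\theta=t(\theta)-\theta$. It is at rest on $[a,b]$, while the algorithm keeps crossing that range. An interval of consistent values is unavoidable: by Theorem 3.1, if there is none, every schedule gives convergence. The examples use costs that oscillate in $\theta$ and ignore the attackers. They mark the limit of what continuity can guarantee, and they do not contradict the simulations of [1].

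Work on empirical evidence equilibria [14], [15] also defines consistency through long run frequencies, and the convergence analysis in [15] revises models using those frequencies exactly. Our results show that replacing exact frequencies by finite observations can change the qualitative behavior of such a loop, even with one parameter and bounded, fully mixed policies.

Two questions remain open here. We have not removed the softmax smoothing, and we do not have an exact test for general nonmonotone schedules. Theorem 3.3 shows that such a test cannot depend only on the order of magnitude of the lengths.
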